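# Resilient Decentralized Accelerated Proximal Optimization with Pooled Gradient Sketching over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient sketching lets an agent use $b$ scalar derivatives per iteration in place of an $n$-dimensional gradient. Hu, Chen, Li, Han, and Huang proved that their sketched method *RED-SEGA* converges linearly to an error ball over random networks containing Byzantine agents. Their bound takes order $m\kappa$ iterations to halve the error, where $m=\lceil n/b\rceil$ and $\kappa$ is the condition number, regardless of the number $N$ of reliable agents. We show that reliable agents can pool their sketches even when their objectives differ and most of their neighbors are Byzantine. Under the same assumptions, and in sufficiently high dimension, our algorithms need $O(m+m\sqrt{\kappa/N})$ iterations per halving for composite objectives and $O(m\kappa/N)$ for smooth ones. The first rate is that of accelerated compressed methods with a trusted server and no attack. For $N\ge\kappa^2$ we prove that the second is optimal, even among centralized attack-free methods with adaptive sketches. The limiting squared error also falls by a factor of order $nN$, to a level that is optimal when a constant fraction of the agents is Byzantine. On sparse networks the full speedup uses relaying, with a message size exponential in the relay radius.

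## I. Introduction

### A. Literature Review

A decentralized algorithm is Byzantine-resilient if its reliable agents approach the minimizer of their joint objective while the other agents send arbitrary messages. Norm penalties [2], [3] achieve this by bounding the force that each neighbor can exert. Hu *et al.* [1] combined such a penalty with the gradient sketching method *SEGA* [4]. Their algorithm, *RED-SEGA*, allows private nonsmooth terms, random links, and any number of Byzantine agents. Their main result [1, Theorem 2] is linear convergence to an error ball, with a contraction factor no better than $1-b/(8n\kappa)$.

Without attacks, much better rates are known, because independent sketches average out. With a server and $N\le m$ workers, *ISEGA* [5] needs $O(m+m\kappa/N)$ iterations per halving. The accelerated compressed method *ADIANA* [6], as analyzed in [7], needs $O(m+m\sqrt{\kappa/N})$.

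Robust aggregation has been combined with compression [8], gossip [9], and acceleration [10]. These methods attain small errors but restrict the fraction of Byzantine agents. The accelerated method of [10] uses order $\sqrt\kappa$ full gradients per halving, which amounts to $m\sqrt\kappa$ sketching iterations.

A Byzantine majority can be handled by learning aggregation weights from a trusted loss [11], [12]. Random projections are combined with a trusted objective in [13]. The closest work in this line is *MeritFed* [11], which matches stochastic gradient descent run on the workers that share the target client's distribution. We know of no earlier rate below $m\sqrt\kappa$ for the problem class of [1] when a constant fraction of the agents is Byzantine.

### B. Motivations and Challenges

We ask whether the attack-free speedup survives in the model of [1]. There are three obstacles.

- Reliable agents may have very different Hessians and constraints. A useful step of one agent can increase the objective of another, so a local test cannot certify honesty.
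- Byzantine agents may tell different neighbors different things. The reliable agents therefore cannot count on a common query point or a common list of suspects.
- Messages are unbounded and arrive after random delays.

### C. Contributions

1. We prove a resilient pooling inequality (Theorem 1). It reduces the variance factor $m$ of a sketch to about $m/N$, without identifying any Byzantine agent and without any similarity among the local gradients.
2. We improve both the rate and the error ball of [1, Theorem 2] (Theorems 2 and 3, and Table I). With Gaussian sketches, the number of Byzantine agents affects the rate only through the logarithm of the maximum degree.
3. We prove lower bounds (Theorem 4). In particular, the halving time $m\kappa/N$ for smooth objectives is optimal in $n$, $b$, $\kappa$, and $N$ simultaneously, provided $N\ge\kappa^2$ and the dimension is high.

**Table I.** Orders of the guarantees when $m\ge\chi^2N^2$. The heterogeneity $\sigma^2$ is defined in (4), and the network constant $\chi$ in (7).

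| Method | Byzantine agents | Iterations per halving | Limiting mean squared error |
|---|---|---|---|
| *ADIANA* [6], [7], with a server | none | $m+m\sqrt{\kappa/N}$ | $0$ |
| *RED-SEGA* [1, Theorem 2] | any number | $m\kappa$ | at least $nN\sigma^2/\mu^2$ |
| Local acceleration, no messages | any number | $m\sqrt\kappa$ | $\sigma^2/\mu^2$ |
| Theorem 2, composite objectives | any number | $m+m\sqrt{\kappa/N}$ | $\sigma^2/\mu^2$ |
| Theorem 3, smooth objectives | any number | $m\kappa/N$ | $\sigma^2/\mu^2$ |

### D. Organization

Section II fixes the model, Section III constructs the algorithms, and Section IV states the results. Section V concludes. All proofs are in the Supplementary Material, which follows the references. The paper contains no numerical experiments.

## II. Preliminaries

### A. Basic Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the $\ell_q$-norm, $\|\cdot\|_F$ for the Frobenius norm, and $\dagger$ for the pseudo-inverse. The proximal operator is
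$$\mathbf{prox}_{a,r}\{x\}:=\arg\min_y\Big\{r(y)+\frac1{2a}\|y-x\|^2\Big\}.$$
The agents form a set $\mathcal V=\mathcal R\cup\mathcal B$, where $\mathcal R$ is reliable and $\mathcal B$ is Byzantine. We put $N:=|\mathcal R|$ and $\operatorname{av}_i:=N^{-1}\sum_{i\in\mathcal R}$. Constants hidden in $O(\cdot)$ are absolute.

### B. Problem Formulation

As in [1], the goal is to find
$$x^*:=\arg\min_{x\in\mathbb R^n}\sum_{i\in\mathcal R}F_i(x),\qquad F_i:=f_i+r_i. \tag{1}$$
Both $f_i$ and $r_i$ are private to agent $i$. The function $r_i$ is proper, closed, and convex, and its proximal operator is available.

**Assumption 1** (Strong convexity). There is $\mu>0$ such that, for all $i\in\mathcal R$ and all $x,y$,
$$f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\ge\frac\mu2\|x-y\|^2. \tag{2}$$

**Assumption 2** (Smoothness). There is $L>0$ such that, for all $i\in\mathcal R$ and all $x,y$,
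$$f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\ge\frac1{2L}\|\nabla f_i(x)-\nabla f_i(y)\|^2. \tag{3}$$

Let $\kappa:=L/\mu$. As in [1, Theorem 1], we suppose that subgradients $\psi_i\in\partial F_i(x^*)$ exist, and we fix any such choice. The heterogeneity at the solution and the error of a family $x=(x_i)_{i\in\mathcal R}$ are
$$\sigma^2:=\operatorname{av}_i\|\psi_i\|^2,\qquad D(x):=\operatorname{av}_i\|x_i-x^*\|^2. \tag{4}$$
The starting points $x_i^{\rm in}$ are arbitrary, and $D_0:=D(x^{\rm in})$.

**Remark 1.** The assumptions of [1] use weighted norms, with parameters $\mu_i>0$, $W_i$, and $Q_i$. They imply (2) and (3) with $\mu=\min_i\mu_i\cdot\min_i\lambda_{\min}(W_i)$ and $1/L=\min_i\lambda_{\min}(Q_i)$. Proposition 1 shows that no choice of weights brings the halving time in [1, Theorem 2] below order $m\kappa$ for this $\kappa$.

### C. Time-Varying Network Model

Each reliable agent has at most $\Delta$ possible links, counting those to Byzantine agents. It labels them by ports $1,\dots,\Delta$ and knows the port through which each message arrives. An *iteration* consists of one oracle call per agent, followed by one exchange over the active links. An oracle call returns $S^\top\nabla f_i(u)$ for a query point $u$ and an $n\times b$ sketch $S$, where $b\le n$. Recall that $m:=\lceil n/b\rceil$.

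**Assumption 3** (Connectivity on average). The sets of active links are i.i.d. over the iterations. There is a connected graph $\bar{\mathcal G}_{\mathcal R}$ on $\mathcal R$, each of whose edges is active with probability at least $\omega>0$.

**Assumption 4** (Fresh randomness). Each agent's sketch and each set of active links is drawn with randomness independent of everything that precedes it. Byzantine messages may depend on all objectives and on all draws made so far, but not on future draws.

There is no bound on $|\mathcal B|$, and no cryptography is used.

### D. Resilient Pooling Setup

The next definition measures how much averaging is available within $\rho$ hops. A pair $(s,\rho)$, with $s\ge1$ and an integer $\rho\ge0$, is *admissible* if there is a symmetric positive semidefinite matrix $A\in\mathbb R^{\mathcal R\times\mathcal R}$ such that:

- its entries are nonnegative and its rows sum to one;
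- $A_{ii}\le1/s$ for all $i$;
- $A_{ij}=0$ whenever $i$ and $j$ are more than $\rho$ hops apart in $\bar{\mathcal G}_{\mathcal R}$.

The agents know $\mu$, $L$, $\omega$, $\Delta$, and one admissible pair. They do not know $A$, $\mathcal R$, $\sigma$, or $D_0$.

**Example 1** (Admissible pairs).

1. The pair $(N,\rho)$ is admissible if $\rho$ is at least the diameter of $\bar{\mathcal G}_{\mathcal R}$: take $A_{ij}=1/N$. Thus $s=N$ is available on every network allowed by Assumption 3.
2. If an Erdős–Rényi graph is redrawn at each iteration, as in the experiments of [1], then $\bar{\mathcal G}_{\mathcal R}$ is complete and $(N,1)$ is admissible.
3. Suppose $\bar{\mathcal G}_{\mathcal R}$ is $h$-regular and its adjacency matrix $A'$ has least eigenvalue $-\lambda$. Then $A=(A'+\lambda I)/(h+\lambda)$ shows that $(1+h/\lambda,1)$ is admissible.
4. The pair $(1,0)$ is always admissible.

## III. Algorithm Development

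### A. Connection to Existing Work

Each agent publishes a *share*, namely its starting point minus a multiple of the sum of its sketched gradients. The average of the reliable shares follows a gradient iteration with small variance, but no agent can compute it. Instead, each agent learns a linear combination of the shares it receives.

This combination need not be close to the reliable average. It only has to perform as well on the agent's own linearized losses. When these individual guarantees are added, the losses sum to exactly those that drive the reliable average. For this reason no similarity between the objectives is needed.

Several ingredients are borrowed:

- Learning aggregation weights from one's own loss, including by zeroth-order mirror descent, appears in [11]. Searching a span of suggested directions appears in [14], [15].
- Our learner is the $q$-norm algorithm [16], with the running-maximum normalization of [17].
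- The correction $H_{i,k}$ below comes from the pathwise Doob inequality [18]. See [19] for the link between such inequalities and online learning.
- Path-labeled relaying goes back to [20].
- The outer acceleration follows *Katyusha* [21] and *MiG* [22].

### B. Localized Gradient Sketching

Let $K:=\sum_{l=0}^\rho\Delta^l$. Before drawing a sketch, an agent holds an $n\times K$ matrix $U$ whose columns have norm at most one. It draws the $b$ columns of $S$ independently and forms $\mathcal S:=SS^\top/b$. Either of two distributions may be used.

**(G) Gaussian sketches.** Each column is standard Gaussian. This is a fixed distribution, as in the oracle model of [1]. Set $q:=4+2\ln(K/s)$.

**(C) Coordinate sketches.** Each column equals $e_l/\sqrt{P_l}$ with probability
$$P_l:=\frac1{2n}+\frac{\|U^\top e_l\|^2}{2\|U\|_F^2},$$
where $e_l$ is the $l$th basis vector, and $P_l:=1/n$ if $U=0$. Only partial derivatives are evaluated. Set $q:=2$.

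Positive semidefiniteness gives $A_{ij}\le1/s$ for all $i,j$. Each row of $A$ therefore has at least $s$ nonzero entries, so $K\ge s$. Under either option a full gradient costs $m$ iterations: Gaussian equations determine it almost surely, and partial derivatives can be read off in turn.

**Lemma 1** (Sketching error). Under (G) or (C), every $\delta\in\mathbb R^n$ satisfies
$$\mathbb E\,\mathcal S\delta=\delta,\qquad \mathbb E\|\mathcal S\delta-\delta\|^2\le2m\|\delta\|^2, \tag{5}$$
$$\mathbb E\|U^\top\mathcal S\delta\|_q^2\le2qK^{2/q}\|\delta\|^2. \tag{6}$$

*Proof:* See Section A of the Supplementary Material.

The bound (6) does not involve $n$. A sketch that says little about the whole gradient can still assess the directions proposed by other agents.

Define the network constant $\chi$ and the *pooled variance factor* $d$ by
$$\chi:=q\Big(\frac Ks\Big)^{1/q}+\frac\rho\omega,\qquad d:=\frac{4m}s+32\chi\sqrt m+20\chi^2. \tag{7}$$
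Under (G), $\chi=O(1+\rho\ln(\Delta+1)+\rho/\omega)$. The two step-sizes are
$$\beta:=\Big(\frac{8m}s+64\chi\sqrt m\Big)^{-1},\qquad \eta:=\frac1{8q^2K^{2/q}}. \tag{8}$$

### C. Decentralized Pooling of Sketches

Agent $i$ starts from a center $c_i$ and produces a vector $g_{i,k}$ in each round $k\ge0$. It maintains
$$G_{i,k}:=\sum_{t<k}g_{i,t},\qquad R_{i,k}:=\max_{t\le k}\|G_{i,t}\|,\qquad z_{i,k}:=c_i-\beta G_{i,k}.$$
The vector $z_{i,k}$ is its share.

The agent also keeps $K$ registers, indexed by the words of length at most $\rho$ over $\{1,\dots,\Delta\}$. The register of the empty word holds its own share, and the others are initially blank. In round $k$ it forms the following quantities.

- $Z_{i,k}\in\mathbb R^{n\times K}$ has as column $v$ the content of register $v$ minus $c_i$. The column is zero if the register is blank.
- $\Lambda_{i,k}$ is diagonal. Its entry $v$ is the largest norm of column $v$ among $Z_{i,0},\dots,Z_{i,k}$.
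- $U_{i,k}:=Z_{i,k}\Lambda_{i,k}^\dagger$ and $\vartheta_{i,k}:=-\sum_{t<k}Z_{i,t}^\top g_{i,t}$.
- $H_{i,k}:=R_{i,k}G_{i,k}/\|G_{i,k}\|-2G_{i,k}$, with $H_{i,k}:=0$ if $G_{i,k}=0$.

With $\Psi:=\frac12\|\cdot\|_q^2$, its proposal is
$$y_{i,k}:=c_i+\eta\,U_{i,k}\nabla\Psi\big(\Lambda_{i,k}^\dagger\vartheta_{i,k}\big)+\frac{H_{i,k}}{32m}. \tag{9}$$

> **Algorithm 1: *Pool*.** In each round $k$, every reliable agent $i$ does the following.
> 1. **Propose** $y_{i,k}$ by (9). The calling algorithm then specifies two vectors $p_{i,k}$ and $\delta_{i,k}$.
> 2. **Sketch** with $U=U_{i,k}$, and set $g_{i,k}:=p_{i,k}+\mathcal S_{i,k}\delta_{i,k}$.
> 3. **Transmit** over each active link the registers $v$ of length less than $\rho$, with the new share $z_{i,k+1}$ in the empty word.
> 4. **Store** entry $v$ of a table received through port $a$ in register $av$. Malformed entries are stored as blank, and the registers of silent ports are unchanged.

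In both uses below, $p_{i,k}$ is known to the agent and $\mathcal S_{i,k}\delta_{i,k}$ costs one oracle call. A round is therefore one iteration.

### D. Development of *Pool-APG* and *Pool-GD*

For composite objectives, set
$$J:=\Big\lceil17\sqrt{\kappa d/m}\Big\rceil,\qquad a_e:=\frac{2e+1}{36L},\qquad\theta_e:=\frac{2e+1}{(e+1)^2}.$$

> **Algorithm 2: *Pool-APG*.** Initialize $x_i^0:=\mathbf{prox}_{1/L,r_i}\{x_i^{\rm in}-\nabla f_i(x_i^{\rm in})/L\}$.
>
> In stage $\ell=0,1,\dots$, restart *Pool* with center $c_i=x_i^\ell$, and put $w_{i,0}:=x_i^\ell$. For the epochs $e=1,\dots,J$:
> 1. **Evaluate** $h_i:=\nabla f_i(w_{i,e-1})$ in $m$ iterations, with *Pool* paused.
> 2. **Run** the next $m$ rounds of *Pool*, using
> $$\hat y_{i,k}:=\mathbf{prox}_{2a_e,r_i}\{y_{i,k}-2a_eh_i\},\qquad u_{i,k}:=\theta_e\hat y_{i,k}+(1-\theta_e)w_{i,e-1},$$
> $$p_{i,k}:=\tfrac12(y_{i,k}-\hat y_{i,k}),\qquad\delta_{i,k}:=a_e\big(\nabla f_i(u_{i,k})-h_i\big).$$
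> 3. **Update** $w_{i,e}$ to the mean of these $m$ points $u_{i,k}$.
>
> The stage outputs $x_i^{\ell+1}:=w_{i,J}$.

For smooth objectives, no full gradient is needed.

> **Algorithm 3: *Pool-GD*** (all $r_i=0$). Initialize $x_i^0:=x_i^{\rm in}$.
>
> In stage $\ell$, restart *Pool* with center $x_i^\ell$. Run $\lceil32\kappa d\rceil$ rounds with $p_{i,k}:=0$ and $\delta_{i,k}:=\nabla f_i(y_{i,k})/(4L)$. Output the mean $x_i^{\ell+1}$ of the proposals $y_{i,k}$.

**Remark 2** (Cost). For $\rho=1$, an active link carries one vector in each direction, as in *RED-SEGA*. In general it carries $\sum_{l<\rho}\Delta^l$ vectors, and a round of *Pool* takes $O(n(K+b))$ operations per agent. With $s=N$, these costs are polynomial in $N$ on bounded-degree networks of logarithmic diameter, but they can be exponential on networks of large diameter. Under (G), each full gradient in Algorithm 2 also requires solving a linear system.

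## IV. Theoretical Analysis

Theorems 1–3 and Corollary 1 hold for every admissible pair, for either sketching option, and against every Byzantine strategy.

### A. Pooling Analysis

**Theorem 1** (Resilient pooling inequality). Suppose that Assumptions 3 and 4 hold. Run *Pool* for $T$ rounds from fixed centers $c=(c_i)$. Let $p_{i,k}$ and $\delta_{i,k}$ be any square-integrable vectors that are determined before the sketches of round $k$ are drawn. Then
$$\mathbb E\operatorname{av}_i\sum_{k<T}\Big(\langle p_{i,k}+\delta_{i,k},\,y_{i,k}-x^*\rangle-\|p_{i,k}\|^2-\|\delta_{i,k}\|^2\Big)\le d\,D(c). \tag{10}$$

*Proof:* See Section B of the Supplementary Material.

An isolated agent running sketched gradient descent obtains (10) with a factor of order $m$ in place of $d$. The factor $d$ depends neither on $T$ nor on the size of the Byzantine messages.

### B. Convergence Analysis

**Theorem 2** (Accelerated linear convergence). Suppose that Assumptions 1–4 hold. After an initialization of $m$ iterations, each stage of *Pool-APG* takes at most $2m+34\sqrt{m\kappa d}$ iterations, and
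$$\mathbb E\,D(x^\ell)\le2^{1-\ell}\kappa D_0+\frac{8\sigma^2}{\mu^2}\qquad\text{for all }\ell\ge0. \tag{11}$$

*Proof:* See Section C of the Supplementary Material.

**Theorem 3** (Linear convergence without full gradients). Suppose that Assumptions 1–4 hold and all $r_i=0$. Each stage of *Pool-GD* takes $\lceil32\kappa d\rceil$ iterations, and
$$\mathbb E\,D(x^\ell)\le2^{-\ell}D_0+\frac{12\sigma^2}{\mu^2}\qquad\text{for all }\ell\ge0. \tag{12}$$

*Proof:* See Section D of the Supplementary Material.

**Corollary 1** (Network speedup). Suppose that Assumptions 1–4 hold and $m\ge\chi^2s^2$. Then *Pool-APG* reaches the expected error $\epsilon+8\sigma^2/\mu^2$ in
$$O\Big(\big(m+m\sqrt{\kappa/s}\big)\log(2+\kappa D_0/\epsilon)\Big)$$
iterations. If all $r_i=0$, then *Pool-GD* reaches $\epsilon+12\sigma^2/\mu^2$ in
$$O\Big(\frac{m\kappa}s\log(2+D_0/\epsilon)\Big)$$
iterations.

*Proof:* The hypothesis gives $\chi\sqrt m\le m/s$ and $\chi^2\le m/s$, so $d\le56m/s$. Apply Theorems 2 and 3. ∎

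The next statement puts the earlier theorem in the same units.

**Proposition 1** (The bound for *RED-SEGA*). Consider [1, Theorem 2] with sketches of at most $b$ columns, and take $\mu$ and $L$ as in Remark 1. For all weights, sketch distributions, and permitted step-sizes, its contraction factor is at least $1-b/(8n\kappa)$. If $W_i=I$ and $N\ge2$, its limiting bound on $\mathbb E\,D$ is at least $128\,n(N-1)\sigma^2/\mu^2$.

*Proof:* See Section E of the Supplementary Material.

**Remark 3.** With $(s,\rho)=(1,0)$ we have $d=O(m)$, and Theorem 2 recovers the classical order $m\sqrt\kappa$. The order of the rate in [1] is thus matched or improved in every dimension. Pooling gives a further factor of order $\sqrt{\min\{s,\kappa\}}$, as long as $s\le\sqrt m/\chi$. For $\kappa\le s\le\sqrt m/\chi$, the stage length is $O(m)$ and no longer depends on the condition number. If $\sigma=0$, the convergence is exact.

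**Remark 4.** An error of order $\sigma^2/\mu^2$ is also what isolated agents reach eventually, so the gain from pooling is in time. Our ball does not shrink when Byzantine agents are few or absent. In that regime, robust aggregation [9], [10] and the sublinear scheme of [1, Corollary 1] can reach smaller errors, and $x^\ell$ can serve as a starting point for them. The numerical constants above have not been optimized.

### C. Optimality Analysis

**Theorem 4** (Lower bounds). Let $\hat x=(\hat x_i)$ be the output of an arbitrary randomized algorithm started at $x_i^{\rm in}=0$. In (a) and (b) there are no Byzantine agents, and a coordinator sees all oracle answers.

(a) There are absolute constants $c_0,C_0>0$ with the following property. Let $N\ge\kappa^2$ and $n\ge C_0\kappa\ln(2N)$. Suppose the algorithm chooses all query points and sketches adaptively, and stops after $k\le c_0\,n\kappa/(bN)$ iterations. Then some instance satisfying (2) and (3) with $L/\mu=\kappa$, $r_i=0$, and $\sigma=0$ has $\mathbb E\,D(\hat x)\ge\frac34D_0>0$.

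(b) Suppose the algorithm uses Gaussian sketches and stops after $k\le\lfloor n/2\rfloor/b$ iterations. Then, for every $N$, some composite instance with $\kappa=1$ and $\sigma=0$ has $\mathbb E\,D(\hat x)\ge\frac34D_0>0$.

(c) Let the network be complete and $1\le|\mathcal B|<N$. For any number of iterations, some instance and attack give
$$\mathbb E\,D(\hat x)\ge\frac{|\mathcal B|}N\cdot\frac{\sigma^2}{\mu^2}>0.$$

*Proof:* See Section F of the Supplementary Material. Part (c) is the known indistinguishability argument of [23], included for completeness.

**Remark 5.** Take $s=N$, and let $n$ exceed an absolute constant.

- If $\kappa^2\le N\le\sqrt m/\chi$, Theorem 3 and part (a) show that the optimal time to halve the error on smooth instances with $\sigma=0$ is $\Theta(m\kappa/N)$. In this range, decentralization, random links, and Byzantine agents together cost only a constant factor in iterations.
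- If $\kappa\le N\le\sqrt m/\chi$, part (b) shows that the halving time given by Theorem 2 is optimal for Gaussian sketches, up to the factor $\log(2\kappa)$ caused by the prefactor in (11).
- If $|\mathcal B|$ is proportional to $N$, part (c) shows that the error ball has optimal order.

## V. Conclusions

Reliable agents with different objectives can divide the work of gradient evaluation without learning whom to trust. Under the assumptions of [1], and in high dimension, this lowers the iterations per halving from order $m\kappa$ to $O(m+m\sqrt{\kappa/N})$, or to $O(m\kappa/N)$ for smooth objectives. It also removes a factor of order $nN$ from the limiting error.

Three questions remain open: the optimal rate outside the ranges of Remark 5, whether the speedup continues beyond $\sqrt m/\chi$ agents, and whether short messages suffice on networks of large diameter.

## References

[1] J. Hu, G. Chen, H. Li, T. Han, and T. Huang, "Resilient decentralized preconditioned stochastic proximal optimization with gradient sketching over time-varying networks," arXiv:2607.10791, 2026.

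[2] W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, "Robust consensus in distributed networks using total variation," arXiv:1309.7264, 2013.

[3] J. Peng, W. Li, and Q. Ling, "Byzantine-robust decentralized stochastic optimization over static and time-varying networks," *Signal Processing*, 2021.

[4] F. Hanzely, K. Mishchenko, and P. Richtárik, "SEGA: Variance reduction via gradient sketching," *NeurIPS*, 2018.

[5] K. Mishchenko, F. Hanzely, and P. Richtárik, "99% of distributed optimization is a waste of time: The issue and how to fix it," arXiv:1901.09437, 2019.

[6] Z. Li, D. Kovalev, X. Qian, and P. Richtárik, "Acceleration for compressed gradient descent in distributed and federated optimization," *ICML*, 2020.

[7] Y. He, X. Huang, and K. Yuan, "Unbiased compression saves communication in distributed optimization: When and how much?" *NeurIPS*, 2023.

[8] E. Gorbunov, S. Horváth, P. Richtárik, and G. Gidel, "Variance reduction is an antidote to Byzantines," *ICLR*, 2023.

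[9] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," arXiv:2410.10418, 2024.

[10] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity," arXiv:2602.03329, 2026.

[11] N. Tupitsa, S. Horváth, M. Takáč, and E. Gorbunov, "Federated learning can find friends that are advantageous," arXiv:2402.05050, 2024.

[12] G. Molodtsov *et al.*, "Bant: Byzantine antidote via trial function and trust scores," arXiv:2505.07614, 2025.

[13] A. Shestakov, V. Aletov, and A. Beznosikov, "On Johnson–Lindenstrauss transforms for Byzantine-robust optimization," arXiv:2610.27989, 2026.

[14] G. Narkiss and M. Zibulevsky, "Sequential subspace optimization method for large-scale unconstrained problems," Technion technical report, 2005.

[15] N. Maheswaranathan, L. Metz, G. Tucker, D. Choi, and J. Sohl-Dickstein, "Guided evolutionary strategies: Augmenting random search with surrogate gradients," *ICML*, 2019.

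[16] C. Gentile, "The robustness of the $p$-norm algorithms," *Machine Learning*, 2003.

[17] S. Ross, P. Mineiro, and J. Langford, "Normalized online learning," *UAI*, 2013.

[18] B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, and J. Temme, "A trajectorial interpretation of Doob's martingale inequalities," *Ann. Appl. Probab.*, 2013.

[19] A. Rakhlin and K. Sridharan, "On equivalence of martingale tail bounds and deterministic regret inequalities," *COLT*, 2017.

[20] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, 1982.

[21] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *STOC*, 2017.

[22] K. Zhou, F. Shang, and J. Cheng, "A simple stochastic variance reduced algorithm with fast convergence rates," *ICML*, 2018.

[23] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," *ICLR*, 2022.

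[24] K. Ball, E. Carlen, and E. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, 1994.

[25] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, 2009.

[26] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, 2015.

## Supplementary Material

### A. Proof of Lemma 1

The vector $\mathcal S\delta$ is the mean of $b$ independent copies of $\xi\xi^\top\delta$, where $\xi$ is one column of $S$. Under both options $\mathbb E\,\xi\xi^\top=I$. One copy has variance $(n+1)\|\delta\|^2$ under (G), and at most $\sum_l\delta_l^2/P_l\le2n\|\delta\|^2$ under (C). This proves (5).

By convexity, it suffices to prove (6) for one copy. Under (G), each entry of $U^\top\xi$ is centered Gaussian with variance at most one, so its $L^q$-norm is at most $\sqrt q$. Since $q\ge4$, the Cauchy–Schwarz and Jensen inequalities give
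$$\mathbb E\big[(\xi^\top\delta)^2\|U^\top\xi\|_q^2\big]\le\sqrt3\,\|\delta\|^2\big(\mathbb E\|U^\top\xi\|_q^q\big)^{2/q}\le\sqrt3\,qK^{2/q}\|\delta\|^2.$$
Under (C), the same expectation equals
$$\sum_l\frac{\delta_l^2\|U^\top e_l\|^2}{P_l}\le2\|U\|_F^2\|\delta\|^2\le2K\|\delta\|^2.\qquad∎$$

### B. Proof of Theorem 1

Let $\mathbb E_k$ denote expectation given everything that precedes the sketches of round $k$. Put
$$\bar g_{i,k}:=p_{i,k}+\delta_{i,k},\qquad V_{i,k}:=\|p_{i,k}\|^2+\|\delta_{i,k}\|^2,$$
$$V:=\mathbb E\operatorname{av}_i\sum_{k<T}V_{i,k},\qquad \bar R:=\mathbb E\operatorname{av}_iR_{i,T}^2,\qquad D:=D(c).$$
Lemma 1 gives $\mathbb E_kg_{i,k}=\bar g_{i,k}$ and
$$\|\bar g_{i,k}\|^2\le2V_{i,k},\qquad\mathbb E_k\|g_{i,k}\|^2\le4mV_{i,k},\qquad\mathbb E_k\|U_{i,k}^\top g_{i,k}\|_q^2\le4qK^{2/q}V_{i,k}. \tag{13}$$

Every entry of $\Lambda_{i,k}^\dagger\vartheta_{i,k}$ has modulus at most $\sum_{t<k}\|g_{i,t}\|$. Moreover, $\|\nabla\Psi(a)\|_1\le K^{2/q}\|a\|_\infty$ and $\|H_{i,k}\|\le R_{i,k}$. Hence, whatever the Byzantine agents send,
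$$\|y_{i,k}-c_i\|\le\sum_{t<k}\|g_{i,t}\|. \tag{14}$$
In particular, all expectations below are finite.

Fix a matrix $A$ that witnesses admissibility, and write $\operatorname{av}_{ij}:=N^{-1}\sum_{i,j}A_{ij}$. The matrix $A$ is doubly stochastic and $0\preceq A\preceq I$. Therefore
$$\operatorname{av}_{ij}\|c_i-c_j\|^2=2D-2\operatorname{av}_{ij}\langle c_i-x^*,c_j-x^*\rangle\le2D. \tag{15}$$

For each pair with $A_{ij}>0$, fix a shortest path from $i$ to $j$ in $\bar{\mathcal G}_{\mathcal R}$. Its successive ports form a word $v_{ij}$ of length at most $\rho$. For fixed $i$, different agents $j$ give different words. Register $v_{ij}$ of agent $i$ is fed only along this reliable path, so it is blank or holds a current or past share of $j$.

Let $z^i_{j,k}$ be the content of this register in round $k$, with $z^i_{j,k}:=c_i$ if it is blank. Define
$$\tilde z_{i,k}:=\sum_jA_{ij}z^i_{j,k},\qquad\bar z_{i,k}:=\sum_jA_{ij}z_{j,k},\qquad y^\circ_{i,k}:=y_{i,k}-\frac{H_{i,k}}{32m}.$$
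Then
$$y_{i,k}-x^*=(y^\circ_{i,k}-\tilde z_{i,k})+(\tilde z_{i,k}-\bar z_{i,k})+(\bar z_{i,k}-x^*)+\frac{H_{i,k}}{32m}. \tag{16}$$
Let $X_1,\dots,X_4$ be the results of applying $\mathbb E\operatorname{av}_i\sum_{k<T}\langle g_{i,k},\cdot\rangle$ to these four terms. Each term is determined before the sketches of round $k$, so $g_{i,k}$ and $\bar g_{i,k}$ are interchangeable here. We must show that $X_1+X_2+X_3+X_4\le dD+V$.

**Part I: Learning the weights.** Fix $i$ and omit it from the subscripts. Let $\pi\in\mathbb R^K$ have the entry $A_{ij}$ at $v_{ij}$ and zeros elsewhere. This vector does not depend on $k$, and $\tilde z_k=c+Z_k\pi$.

We use the standard smoothness inequality for $q\ge2$ [16], [24]:
$$\Psi(a+a')\le\Psi(a)+\langle\nabla\Psi(a),a'\rangle+\frac{q-1}2\|a'\|_q^2.$$
Put $\Psi_k(\vartheta):=\Psi(\Lambda_k^\dagger\vartheta)$. Since $\Lambda_k^\dagger\vartheta_{k+1}=\Lambda_k^\dagger\vartheta_k-U_k^\top g_k$, we obtain
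$$\Psi_k(\vartheta_{k+1})\le\Psi_k(\vartheta_k)-\frac1\eta\langle g_k,y_k^\circ-c\rangle+\frac q2\|U_k^\top g_k\|_q^2.$$
The diagonal entries of $\Lambda_k$ are nondecreasing in $k$. Wherever one of them vanishes, so does the corresponding entry of $\vartheta_{k+1}$. Thus $\Psi_{k+1}(\vartheta_{k+1})\le\Psi_k(\vartheta_{k+1})$. Summing from $\vartheta_0=0$ gives
$$\sum_{k<T}\langle g_k,y_k^\circ-c\rangle\le-\eta\Psi_{T-1}(\vartheta_T)+\frac{\eta q}2\sum_{k<T}\|U_k^\top g_k\|_q^2. \tag{17}$$
With $q':=q/(q-1)\le2$, the Hölder and Young inequalities give
$$-\sum_{k<T}\langle g_k,\tilde z_k-c\rangle=\langle\Lambda_{T-1}^\dagger\vartheta_T,\Lambda_{T-1}\pi\rangle\le\eta\Psi_{T-1}(\vartheta_T)+\frac{\|\Lambda_{T-1}\pi\|_{q'}^2}{2\eta}. \tag{18}$$

Only reliable registers enter the last norm. The entry $\lambda_{ij}$ of $\Lambda_{T-1}$ at $v_{ij}$ is at most $\|c_i-c_j\|+\beta R_{j,T}$. By $A_{ij}\le1/s$ and Jensen's inequality,
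$$\|\Lambda_{T-1}\pi\|_{q'}^2\le\Big(s^{1-q'}\sum_jA_{ij}\lambda_{ij}^{q'}\Big)^{2/q'}\le s^{-2/q}\sum_jA_{ij}\lambda_{ij}^2.$$
By (7) and (8), $s^{-2/q}/(2\eta)\le4\chi^2$ and $2\eta q^2K^{2/q}=1/4$. Adding (17) and (18), averaging over $i$, and using (13) and (15), we find
$$X_1\le16\chi^2D+8\chi^2\beta^2\bar R+\frac V4. \tag{19}$$

**Part II: Delays.** Young's inequality and convexity give
$$X_2\le\frac V4+2\operatorname{av}_{ij}\sum_{k<T}\mathbb E\|z^i_{j,k}-z_{j,k}\|^2. \tag{20}$$
The terms with $i=j$ vanish. Fix $i\ne j$ with $A_{ij}>0$, and orient the chosen path from $j$ to $i$. For $t\le k$, let $I_{t,k}=0$ if its edges are active, in order, at some strictly increasing rounds in $\{t,\dots,k-1\}$. Otherwise let $I_{t,k}=1$.

If $I_{0,k}=1$, the register is still blank. Otherwise it holds $z_{j,t+1}$ for the largest $t$ with $I_{t,k}=0$. Since $I_{t,k}$ is nondecreasing in $t$, both cases give
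$$z^i_{j,k}-z_{j,k}=I_{0,k}(c_i-c_j)+\beta\sum_{t<k}I_{t,k}\,g_{j,t}. \tag{21}$$

Let $\tau$ be the number of rounds needed to traverse the path. It is a sum of at most $\rho$ geometric waiting times, so $\mathbb E\tau\le\rho/\omega\le\chi$. With $\varphi_l:=\mathbb P(\tau>l)$, we have $\mathbb E I_{t,k}=\varphi_{k-t}$.

Put $l_0:=\lfloor4\rho/\omega\rfloor$. Markov's inequality gives $\varphi_{l_0}\le1/4$, and independence of disjoint time windows gives $\varphi_{hl_0}\le4^{-h}$ for all integers $h\ge0$. Hence
$$\sum_{l\ge0}\varphi_l\le\chi,\qquad\sum_{l\ge0}\sqrt{\varphi_l}\le2l_0\le8\chi.$$

The indicator $I_{t,k}$ depends only on links drawn after $g_{j,t}$ is formed, so the two are independent. Minkowski's inequality, followed by Young's convolution inequality, yields
$$\sum_{k<T}\mathbb E\Big\|\sum_{t<k}I_{t,k}g_{j,t}\Big\|^2\le\sum_{k<T}\Big(\sum_{t<k}\sqrt{\varphi_{k-t}\,\mathbb E\|g_{j,t}\|^2}\Big)^2\le64\chi^2\sum_{t<T}\mathbb E\|g_{j,t}\|^2.$$
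By (21) and (13),
$$\sum_{k<T}\mathbb E\|z^i_{j,k}-z_{j,k}\|^2\le2\chi\|c_i-c_j\|^2+512\chi^2\beta^2m\sum_{t<T}\mathbb EV_{j,t}.$$
Insert this in (20), and use (15) and $\chi^2\beta^2m\le1/4096$. The result is
$$X_2\le8\chi D+\frac V2. \tag{22}$$

**Part III: The reliable average.** Put $\Pi_k:=\operatorname{av}_{ij}\langle z_{i,k}-x^*,z_{j,k}-x^*\rangle$. Since $0\preceq A\preceq I$, we have $\Pi_k\ge0$ and $\Pi_0\le D$. The update of the shares gives
$$\Pi_{k+1}=\Pi_k-2\beta\operatorname{av}_i\langle g_{i,k},\bar z_{i,k}-x^*\rangle+\beta^2\operatorname{av}_{ij}\langle g_{i,k},g_{j,k}\rangle.$$
The sketches of different agents are conditionally independent, so their variances appear only on the diagonal of $A$:
$$\mathbb E_k\operatorname{av}_{ij}\langle g_{i,k},g_{j,k}\rangle\le\operatorname{av}_i\big(\|\bar g_{i,k}\|^2+2mA_{ii}\|\delta_{i,k}\|^2\big)\le2\Big(1+\frac ms\Big)\operatorname{av}_iV_{i,k}.$$
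Summing over $k$ and using $\beta(1+m/s)\le1/8$, we obtain
$$X_3\le\frac D{2\beta}+\frac V8. \tag{23}$$

**Part IV: The running maximum.** This is the pathwise Doob argument of [18]. Omit $i$, and put $B_k:=R_k\|G_k\|-R_k^2/2$. Then
$$B_{k+1}-B_k-R_k\big(\|G_{k+1}\|-\|G_k\|\big)=\tfrac12(R_{k+1}-R_k)^2\ge0,$$
as one checks in the two cases $R_{k+1}=R_k$ and $R_{k+1}=\|G_{k+1}\|$. By convexity of the norm,
$$\langle H_k+2G_k,g_k\rangle\le R_k\big(\|G_{k+1}\|-\|G_k\|\big)\le B_{k+1}-B_k.$$
Also $B_0=0$, $B_T\le\|G_T\|^2-R_T^2/4$, and $\|G_T\|^2=\sum_{k<T}(2\langle G_k,g_k\rangle+\|g_k\|^2)$. It follows that
$$\sum_{k<T}\langle g_k,H_k\rangle\le\sum_{k<T}\|g_k\|^2-\frac{R_T^2}4.$$
By (13),
$$X_4\le\frac V8-\frac{\bar R}{128m}. \tag{24}$$

Finally, add (19), (22), (23), and (24). The coefficients of $V$ sum to one. The coefficient of $\bar R$ is negative, since $8\chi^2\beta^2\le1/(512m)$. As $\chi\ge2$, the coefficient of $D$ satisfies
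$$\frac1{2\beta}+16\chi^2+8\chi\le\frac{4m}s+32\chi\sqrt m+20\chi^2=d.\qquad∎$$

### C. Proof of Theorem 2

Put $\varepsilon_i(u):=F_i(u)-F_i(x^*)$ and $\bar\varepsilon(x):=\operatorname{av}_i\varepsilon_i(x_i)$. These gaps may be negative. Strong convexity gives $\varepsilon_i(u)\ge\langle\psi_i,u-x^*\rangle+\frac\mu2\|u-x^*\|^2$, and Young's inequality then gives
$$\frac\mu4D(x)\le\bar\varepsilon(x)+\frac{\sigma^2}\mu. \tag{25}$$

Consider one round of epoch $e$. Omit the indices $i$ and $k$, and write $a=a_e$, $\theta=\theta_e$, and $w=w_{i,e-1}$. The proximal step provides $\nu\in\partial r(\hat y)$ with $p=a(h+\nu)$. Hence
$$p+\delta=a\big(\nabla f(u)+\nu\big).$$

We have $\theta(\hat y-x^*)=\theta(u-x^*)+(1-\theta)(u-w)$. Convexity of $f$ and (3) therefore give
$$\theta\langle\nabla f(u),\hat y-x^*\rangle\ge f(u)-\theta f(x^*)-(1-\theta)f(w)+\frac{1-\theta}{2L}\|\nabla f(u)-h\|^2.$$
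Convexity of $r$ gives
$$\theta\langle\nu,\hat y-x^*\rangle\ge\theta\big(r(\hat y)-r(x^*)\big)\ge r(u)-\theta r(x^*)-(1-\theta)r(w).$$
Add these two inequalities and multiply by $a/\theta=(e+1)^2/(36L)$. Since $1-\theta=e^2/(e+1)^2$,
$$\langle p+\delta,\hat y-x^*\rangle\ge\frac{(e+1)^2\varepsilon(u)-e^2\varepsilon(w)}{36L}+\frac{18e^2}{(2e+1)^2}\|\delta\|^2.$$
The last coefficient is at least $2$. Since $y-\hat y=2p$, we also have $\langle p+\delta,y-\hat y\rangle\ge\|p\|^2-\|\delta\|^2$. Together these give
$$\langle p+\delta,y-x^*\rangle-\|p\|^2-\|\delta\|^2\ge\frac{(e+1)^2\varepsilon(u)-e^2\varepsilon(w)}{36L}. \tag{26}$$

By Jensen's inequality, the sum of $\varepsilon_i(u_{i,k})$ over epoch $e$ is at least $m\,\varepsilon_i(w_{i,e})$. The sum of the right side of (26) over a stage is therefore at least
$$\frac m{36L}\Big((J+1)^2\varepsilon_i(x_i^{\ell+1})-\varepsilon_i(x_i^\ell)\Big).$$

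Let $\mathbb E^\ell$ denote expectation given the history at the start of stage $\ell$. The vectors $p_{i,k}$ and $\delta_{i,k}$ are Lipschitz functions of the proposals made so far. By (14) and induction, they are square-integrable under $\mathbb E^\ell$. Theorem 1 and (25) now give
$$(J+1)^2\,\mathbb E^\ell\bar\varepsilon(x^{\ell+1})\le\bar\varepsilon(x^\ell)+\frac{36Ld}mD(x^\ell)\le\Big(1+\frac{144\kappa d}m\Big)\Big(\bar\varepsilon(x^\ell)+\frac{\sigma^2}\mu\Big).$$
The last factor is nonnegative, and $(J+1)^2\ge J^2+3\ge2(1+144\kappa d/m)$. Hence
$$\mathbb E^\ell\bar\varepsilon(x^{\ell+1})\le\frac12\Big(\bar\varepsilon(x^\ell)+\frac{\sigma^2}\mu\Big). \tag{27}$$

A proximal gradient step of length $1/L$ from a point $x$ produces a point $x^+$ with $F_i(x^+)-F_i(u)\le\frac L2\|x-u\|^2$ for every $u$ [25, Lemma 2.3]. Thus $\bar\varepsilon(x^0)\le LD_0/2$. Iterating (27) yields
$$\mathbb E\,\bar\varepsilon(x^\ell)\le2^{-\ell-1}LD_0+\sigma^2/\mu,$$
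and (25) gives (11). A stage takes $2mJ\le2m+34\sqrt{m\kappa d}$ iterations. ∎

### D. Proof of Theorem 3

Here $\psi_i=\nabla f_i(x^*)$. By (3),
$$\langle\nabla f_i(y),y-x^*\rangle\ge\varepsilon_i(y)+\frac1{2L}\|\nabla f_i(y)-\psi_i\|^2.$$
Also $\|\nabla f_i(y)\|^2\le2\|\nabla f_i(y)-\psi_i\|^2+2\|\psi_i\|^2$. For $\delta=\nabla f_i(y)/(4L)$, these two bounds give
$$\langle\delta,y-x^*\rangle-\|\delta\|^2\ge\frac1{4L}\Big(\varepsilon_i(y)-\frac{\|\psi_i\|^2}{2L}\Big).$$
Square-integrability follows as in Section C. Theorem 1 with $T=\lceil32\kappa d\rceil$, together with Jensen's inequality, yields
$$\mathbb E^\ell\bar\varepsilon(x^{\ell+1})\le\frac{4Ld}TD(x^\ell)+\frac{\sigma^2}{2L}\le\frac\mu8D(x^\ell)+\frac{\sigma^2}{2\mu}.$$
By (25), $\mathbb E^\ell D(x^{\ell+1})\le\frac12D(x^\ell)+6\sigma^2/\mu^2$. Iterating proves (12). ∎

### E. Proof of Proposition 1

In this section $\alpha,\gamma,\theta_{i,k},M_{i,k},\Phi_i,\phi,\Omega,\Gamma_2$ have their meanings from [1]. The theorem there has contraction factor $1-\gamma\alpha$, where
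$$\gamma=\frac12\min_i\mu_i,\qquad\alpha\le\min_i\frac{\lambda_{\min}(W_i)^2}{4L\,\lambda_{\max}(\Phi_i)},\qquad\Phi_i=\mathbb E[\theta_{i,k}^2M_{i,k}].$$
The matrix $P:=W_i^{-1/2}M_{i,k}W_i^{-1/2}$ is an orthogonal projector of rank at most $b$, and unbiasedness means $\mathbb E[\theta_{i,k}P]=I$. By the Cauchy–Schwarz inequality,
$$n^2\le\mathbb E[\operatorname{tr}P]\;\mathbb E[\theta_{i,k}^2\operatorname{tr}P]\le b\operatorname{tr}(W_i^{-1}\Phi_i)\le\frac{bn\,\lambda_{\max}(\Phi_i)}{\lambda_{\min}(W_i)}.$$
Hence $\alpha\le b\min_i\lambda_{\min}(W_i)/(4nL)$, and so $\gamma\alpha\le b/(8n\kappa)$.

Now let $W_i=I$, and let $\mathcal R_i$ be the set of reliable neighbors of $i$ in the average network. The limiting bound in [1], divided by $N$, is at least
$$\frac{\Gamma_2}{N\gamma}\ge\frac{128\,n\phi^2}{N\mu^2}\sum_i|\mathcal R_i|^2.$$
The penalty must satisfy $\phi^2\ge N\sigma^2/\sigma_{\min}(\Omega)^2$, where we use the subgradients of [1, Theorem 1] in (4). The weighted incidence matrix $\Omega$ has rank $N-1$ and entries of modulus at most one. Its least nonzero singular value therefore satisfies
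$$\sigma_{\min}(\Omega)^2\le\frac{\|\Omega\|_F^2}{N-1}\le\frac{\sum_i|\mathcal R_i|^2}{N-1}.$$
Combining the last three bounds proves the claim. ∎

### F. Proof of Theorem 4

**Part (a).** Take $\mu=1$ and draw $x^*\sim\mathcal N(0,I/n)$.

If $\kappa\le501$, use $f_j(x)=\frac12\|x-x^*\|^2$ for all $j$. For small $c_0$, the algorithm makes at most $n/4$ linear measurements of $x^*$. The posterior covariance then has trace at least $3/4$, so $\mathbb E[D(\hat x)-\frac34\|x^*\|^2]\ge0$. Some nonzero $x^*$ gives the required instance.

Assume from now on that $\lambda:=\kappa-1\ge500$.

*Step 1: The instance.* We smooth a maximum locally, in the spirit of [26]. Draw independent $\xi_j\sim\mathcal N(0,I/n)$ and set
$$w_j:=4x^*+\sqrt\lambda\,\xi_j,\qquad\Gamma_j(p):=\max\Big\{\frac{\|p\|^2+1}2,\ \langle w_j,p\rangle\Big\},$$
$$f_j(x):=\frac12\|x-x^*\|^2-\langle w_j,x\rangle+\min_p\Big\{\Gamma_j(p)+\frac\lambda2\|p-x\|^2\Big\}.$$
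The last term is a Moreau envelope, so it is convex and $\lambda$-smooth. Its gradient is $\lambda(x-p)$, where $p$ is the unique point with $\lambda(x-p)\in\partial\Gamma_j(p)$. Thus (2) and (3) hold with $\mu=1$ and $L=\kappa$.

If $\langle w_j,x\rangle\le\|x\|$, then the first branch of $\Gamma_j$ is active at $p=\lambda x/\kappa$, and $\lambda(x-p)=p$. Therefore
$$\langle w_j,x\rangle\le\|x\|\quad\Longrightarrow\quad\nabla f_j(x)=\Big(1+\frac\lambda\kappa\Big)x-\zeta_j,\qquad\zeta_j:=5x^*+\sqrt\lambda\,\xi_j. \tag{28}$$

Call the instance *valid* if $0.9\le\|x^*\|\le1.1$ and, for all $j$,
$$\|\xi_j\|\le1.1,\qquad\sqrt\lambda\,|\langle x^*,\xi_j\rangle|\le0.1.$$
By Gaussian tail bounds, validity fails with probability $O(Ne^{-c'n/\lambda})$ for an absolute $c'>0$. This is at most $0.02$ if $C_0$ is large.

On a valid instance, $\langle w_j,x^*\rangle\ge3.14$ and $\|w_j\|\le1.3\sqrt\lambda$. The point $p=x^*-w_j/\lambda$ then has $\|p\|\le1.2$ and
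$$\langle w_j,p\rangle\ge1.45>\tfrac12(\|p\|^2+1).$$
So the envelope has gradient $w_j$ at $x^*$, and $\nabla f_j(x^*)=0$ for every $j$. In other words, $x^*$ solves (1) and $\sigma=0$.

*Step 2: An idealized run.* Run the algorithm against an oracle that always answers with the formula in (28). After each query to agent $j$ at a point $x$, reveal $\langle x,\zeta_j\rangle$ as well. The run makes at most
$$t:=k(b+1)\le\frac{2c_0n\kappa}N\le\frac{2c_0n}\lambda$$
linear measurements of each $\zeta_j$, where we used $N\ge\kappa^2$.

Orthonormalize the measured directions for each agent in the order of their use. A new direction $v$ then returns $5\langle v,x^*\rangle$ plus $\mathcal N(0,\lambda/n)$ noise that is independent of $x^*$ and of the past. At every moment, the posterior of $x^*$ is thus Gaussian with covariance
$$\frac1n\Big(I+\frac{25}\lambda\sum vv^\top\Big)^{-1},$$
where the sum runs over all measurements so far. This covariance is at most $I/n$, and its trace is at least $1-25Nt/(\lambda n)\ge1-51c_0$.

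The posterior mean is therefore a martingale with second moment at most $51c_0$. For small $c_0$, Doob's inequality shows that its norm stays below $1/16$ with probability at least $0.98$.

Fix an agent $i$, and consider the at most $Nk+1$ points consisting of all query points and the output $\hat x_i$. When such a point $x\ne0$ is chosen, the component along $x$ of $x^*$ minus its posterior mean is conditionally Gaussian with variance at most $1/n$. It exceeds $1/16$ with probability at most $e^{-n/512}$. Since $Nk\le n^2$ and $C_0$ is large, with probability at least $0.96$ all these points satisfy
$$\langle x^*,x\rangle\le\|x\|/8. \tag{29}$$

Next, let $\mathcal L_j$ be the span of the directions measured for agent $j$. It contains all query points of that agent. The projection of $\sqrt n\,\xi_j$ onto $\mathcal L_j$ has squared norm dominated by a chi-square variable $Y$ with $t$ degrees of freedom. For $c_0\le1/32$,
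$$\mathbb P\Big(Y>\frac n{4\lambda}\Big)\le2^{t/2}e^{-n/(16\lambda)}\le e^{-n/(32\lambda)}.$$
Take a union bound over $j$. For large $C_0$, with probability at least $0.98$, every query point $x$ of every agent $j$ satisfies
$$\sqrt\lambda\,\langle\xi_j,x\rangle\le\|x\|/2. \tag{30}$$

*Step 3: The true run.* With probability at least $0.9$, the instance is valid and both (29) and (30) hold. Every query then satisfies the hypothesis of (28), so by induction the true run equals the idealized one. By (29),
$$\|\hat x_i-x^*\|^2\ge\|x^*\|^2-\frac1{64}\ge0.98\,\|x^*\|^2.$$
Averaging over $i$ gives $\mathbb E[\mathbf 1_{\rm valid}\,D(\hat x)/\|x^*\|^2]\ge0.88$. Some valid instance therefore has $\mathbb E\,D(\hat x)\ge\frac34D_0$.

**Part (b).** Split $x=(x',x'')$ with $x''\in\mathbb R^{\lfloor n/2\rfloor}$. Let every $r_i$ be the indicator function of $\{x''=0\}$, and let
$$f_i(x):=\tfrac12\|x-(\xi,M\xi_i)\|^2,$$
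where $\xi$ and the $\xi_i$ are independent standard Gaussian vectors and $M>0$. Then $x^*=(\xi,0)$ and $0\in\partial F_i(x^*)$ for all $i$.

Collect the $kb$ sketch columns of agent $i$ in a matrix with blocks $S_i'$ and $S_i''$. Up to known terms, its oracle answers are $S_i'^\top\xi+MS_i''^\top\xi_i$, whatever the query points. The block $S_i''$ has full column rank almost surely. The posterior covariance of $\xi$ is therefore
$$\Big(I+M^{-2}\sum_iS_i'\big(S_i''^\top S_i''\big)^{-1}S_i'^\top\Big)^{-1}.$$
By dominated convergence, its expected trace tends to $\mathbb E\|\xi\|^2$ as $M\to\infty$. For large $M$ we get $\mathbb E[D(\hat x)-\frac34\|x^*\|^2]>0$, which yields the required instance.

**Part (c).** Put $\varrho:=|\mathcal B|/N$, fix $u\ne0$, and take all $r_i=0$. Divide the agents into three groups:

- a group of size $N-|\mathcal B|$ with objective $\frac\mu2\|x\|^2$;
- a group of size $|\mathcal B|$ with objective $\frac\mu2\|x-u\|^2$;
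- a group of size $|\mathcal B|$ with objective $\frac\mu2\|x+u\|^2$.

One of the last two groups is Byzantine and follows the protocol with its assigned objective. The two scenarios produce identically distributed executions. Their solutions are $x^*=\pm\varrho u$, and in both $\sigma^2=\mu^2\varrho(1-\varrho)\|u\|^2$.

For each agent of the first group, the mean of its expected squared errors in the two scenarios is at least $\varrho^2\|u\|^2$. In one of the scenarios, therefore,
$$\mathbb E\,D(\hat x)\ge(1-\varrho)\varrho^2\|u\|^2=\varrho\,\frac{\sigma^2}{\mu^2}.\qquad∎$$
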